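# Free Node Rates Make Graph Averaging Linearly Universal, up to Scale and Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Gating (G²) lets each node choose the rate at which it accepts the aggregate of its neighbors. We determine what such rates can compute when the aggregate is a fixed weighted average, without self-loops, on a connected graph with $n\ge3$ nodes. Rates chosen freely in $[0,1]$ for each node and layer realize **every** linear map on node features modulo constants, up to a positive factor. For mean aggregation, $O(n^5\log n)$ layers suffice, while some graphs force $\Omega(n^3)$ layers and a factor $e^{-\Omega(n^2)}$. The ODE limit is weaker: it realizes all maps of positive determinant if and only if the graph is neither bipartite nor a cycle of length at least five. Finally, we consider gates of the G² form with free pre-activations. Mean-aggregated gates keep the layers universal on every connected bipartite graph. On a weighted six-node graph, sum, mean and max gates all fail, whatever network computes them.

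## 1 Introduction

Graph Neural Networks (GNNs) repeatedly mix the features of neighboring nodes. At large depth this tends to make the features constant, which is known as oversmoothing. Rescaling does not cure it, since the rescaled features typically collapse onto a few graph frequencies (Roth & Liebig, 2023; Scholkemper et al., 2025).

Rusch et al. (2023) address oversmoothing with *multi-rate* message passing, in which each node moves toward its aggregated message at its own speed. Their G² framework computes these speeds from graph gradients. Its analysis concerns an ODE limit with a stochastic coupling matrix, and concludes that gating removes the exponential stability of constant states.

That conclusion concerns the speed of smoothing. Our goal is to find the limit of what any choice of rates can do to the features that remain. One might expect little, since a node can only wait or move toward the average of its neighbors. We show that this is enough to compute any linear map, up to scale and shift.

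**Main Contributions.** For a fixed averaging operator without self-loops, and up to scale and shift, we prove the following.

- Layers with free rates realize every linear map on every connected graph with at least three nodes. For mean aggregation, we give polynomial upper and lower bounds on the depth.
- We classify the graphs on which the ODE limit realizes every map of positive determinant. The obstructions also apply to input-dependent gates.
- For gates built from graph gradients, we give two universal families of graphs and gates, and a counterexample.

## 2 Multi-Rate Averaging

Let $\mathcal G$ be a connected simple graph on a set $V$ of $n\ge3$ nodes. Let $A$ be row-stochastic, with $A_{ij}>0$ exactly when $i\sim j$, and put $L=I-A$. *Mean aggregation* is the case $A_{ij}=1/\deg(i)$. We write $\alpha\le1/2$ for the least positive entry of $A$, and $H$ for the largest expected hitting time of the Markov chain $A$.

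We take the multi-rate scheme of Rusch et al. (2023) with coupling $x\mapsto Ax$. The activation is the identity, or equivalently ReLU on nonnegative inputs. On each channel, a **layer** is then the map
$$x\mapsto(1-\tau)\odot x+\tau\odot Ax=(I-\operatorname{diag}(\tau)L)x,\qquad \tau\in[0,1]^V.\tag{1}$$
Its continuous limit is the **flow**
$$\dot x=-\operatorname{diag}(\tau(t))Lx,\qquad \tau(t)\in[0,1]^V\text{ measurable}.\tag{2}$$
A *flow map* is the solution operator of (2) over a finite time. We write $x\leadsto y$ if some flow map sends $x$ to $y$.

In G², the rates have the form
$$\tau_i=\tanh q_i(h),\qquad q_i(h)=\bigoplus_{j\sim i}|h_j-h_i|^p,\qquad p>0.\tag{3}$$
Here $h\in\mathbb R^V$ is the output of a gate network. The operation $\bigoplus$ is a sum by default, and the framework allows any permutation-invariant replacement.

Layers and flows fix constant vectors. They therefore act on
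$$W=\mathbb R^V/\mathbb R\mathbf 1,\qquad d=\dim W=n-1,$$
and we regard features as elements of $W$. In particular, $x\neq0$ means that $x$ is nonconstant. We write $GL^+(W)$ for the maps of positive determinant. Averaging cannot increase $\max x-\min x$, so a scale factor must be allowed.

**Definition 2.1.** A family of layers *realizes* a linear map $M:W\to W$ if $\lambda M$ is a product of such layers for every sufficiently small $\lambda>0$. The flow realizes $M$ if each such $\lambda M$ is a flow map.

The equality is exact, and the same rates serve all inputs and channels. Centering and rescaling the output removes the shift and the factor $\lambda$.

## 3 Properties of Multi-Rate Averaging

**Rates alone are universal.** Our first result needs no further assumption on the graph.

**Theorem 3.1.** *Every linear map $M:W\to W$ is realized by at most $Cn^2H\log(1/\alpha)$ layers (1), where $C$ is an absolute constant. For mean aggregation this is $O(n^5\log n)$.*

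The proof is in Supplementary Material (SM) A.1. We first build a network that deletes the $d$ dimensions of $W$ one at a time. Small changes of its rates then give, to first order, an arbitrary triangular matrix with positive diagonal. Products of a few such networks give everything.

Taking $M=I$ and repeating the resulting block of $N$ layers gives $x^{kN}=\lambda^kx^0$ in $W$ for every input. The Dirichlet energy of this network decays exponentially, so it oversmooths in the sense of Rusch et al. (2023). Yet every block returns the input exactly, after centering and rescaling. Other choices of $M$ give any high-pass filter or any permutation of the nodes.

**The price of universality.** Large depth and strong attenuation cannot be avoided.

**Proposition 3.2.** *(a) If $N$ layers suffice to realize every $M$, then $N\ge n-2$.*

*(b) Assume mean aggregation and minimum degree at least two. Let $\gamma$ be the least positive eigenvalue of $L$. If a product of $N$ layers equals $-\lambda I$ on $W$, with $\lambda>0$, then*
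$$N\ge\frac1{2\gamma},\qquad \lambda\le\exp\Big(-\frac1{8\gamma n}\Big).$$
*On barbell graphs this gives $N=\Omega(n^3)$ and $\lambda\le e^{-\Omega(n^2)}$.*

The proof is in SM A.2.

**The continuous limit has exactly two obstructions.** Flow maps have positive determinant, so the most the flow can realize is $GL^+(W)$. Call $y$ *alternating* if $\mathcal G$ has a proper two-coloring $v\in\{\pm1\}^V$ with $v_i(Ly)_i\ge0$ for all $i$. Only bipartite graphs have alternating vectors.

**Theorem 3.3.** *(a) The flow realizes every $M\in GL^+(W)$ if and only if $\mathcal G$ is neither bipartite nor a cycle of length at least five. In that case, layers that each update a single node, at a rate below one, also realize every such $M$.*

*(b) Suppose $\mathcal G$ is a triangle or has a node of degree at least three. If $x,y\ne0$ and $y$ is not alternating, then $x\leadsto\lambda y$ for some $\lambda>0$.*

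*(c) If $x\leadsto y$ and $y$ is alternating, then $x$ is alternating for the same coloring.*

The classification does not depend on the weights in $A$. The proof, in SM A.3, shows that in reversed time the signs of $Lx$ can perform any step of the antivoter model.

Parts (b) and (c) have a consequence for heterophily. Suppose some node has degree at least three and the input is nonconstant and not alternating. Then thresholding the output of the flow can produce every binary labeling **except** a proper two-coloring.

**Gradient gates.** We now restrict the rates to (3), with $h$ chosen freely in each layer.

**Theorem 3.4.** *Fix any $p>0$.*

*(a) If $\mathcal G$ is bipartite and $\bigoplus$ is the mean, then layers with gates (3) realize every linear map on $W$. The same holds for the sum if $\mathcal G$ is also regular.*

*(b) Suppose $\mathcal G$ has minimum degree at least two and is neither bipartite nor a cycle of length at least five. If $\bigoplus$ is the minimum, then both the layers and the flow with gates (3) realize all of $GL^+(W)$.*

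*(c) There are a symmetric $A$ on the complete graph $K_6$ and an input $x\ne0$ with the following property. If $\bigoplus$ is the sum, mean or maximum, then no sequence of layers and no flow with gates (3) sends $x$ to a negative multiple of $x$. This holds however $h$ is computed.*

The proof is in SM A.4. On a square grid, for example, mean-gated G² layers are universal, while no gate makes the flow universal. The ODE can therefore misrepresent what the architecture is able to compute.

## 4 Related Work

**Oversmoothing.** Scholkemper et al. (2025) show that linearized GNNs with initial residual connections reach exactly the Krylov space of the input. They also show that batch normalization drives $k$ channels to a top-$k$ eigenspace. Chen et al. (2025) compute oversmoothing rates with and without residual connections. Theorem 3.1 has no spectral restriction of this kind. It preserves all $n-1$ modes using only convex combinations, with no channel mixing and no stored copy of the input.

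**Distributed linear computation.** The closest result is due to Costello & Egerstedt (2013). They obtain every matrix of positive determinant from time-varying local interactions on a connected graph. Their edge weights are controlled independently and may be negative. Segarra et al. (2015) use node-dependent filters with signed coefficients. Hendrickx et al. (2015) reach consensus in finite time with stochastic matrices whose edge weights are free. We allow only one nonnegative control per node, which is why a scale factor and exceptional graphs appear.

**Control theory and particle systems.** Lemma A.1 uses the accessibility argument of Krener (1974). The principle that a matrix semigroup with interior must be large if it is transitive on directions is known from San Martin & Tonelli (1995). Proposition A.2 is a version with a bound on word length, which we prove directly. Bipartite graphs and cycles are the familiar exceptions for the antivoter chain (Donnelly & Welsh, 1984; Rinott & Rotar, 1997), and Lemma A.4 is a form of that fact. Our obstructions for the flow are instances of classical positivity and variation-diminishing arguments.

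## 5 Discussion

With free rates, the multi-rate scheme (1) imposes no restriction on linear computation beyond scale and shift. Further restrictions arise from passing to the ODE, or from the gradient form of the gate.

Our positive results concern representation. The rates depend on the graph, the target and the identity of the node. We do not claim that training finds them, or that a permutation-equivariant gate network can produce them. The obstructions on bipartite graphs, on cycles and on $K_6$ hold for every gate network.

**Future work.** For mean aggregation, the worst-case depth lies between orders $n^3$ and $n^5\log n$, and we have not closed this gap. It also remains open which graphs are universal for sum-aggregated gradient gates.

# Supplementary Material

## A Mathematical Details

**Preliminaries.** If $x\ne0$, then $Lx$ takes both signs, because it is nonzero and has mean zero under the stationary distribution.

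For $U\subsetneq V$, let $A_U$ be the corresponding principal submatrix. Markov's inequality for the exit time from $U$ gives
$$\|A_U^{\lceil2H\rceil}\|_\infty\le\tfrac12.\tag{4}$$
In particular, $(I-A_U)^{-1}=\sum_kA_U^k$ exists and is nonnegative.

A layer has the same determinant on $W$ as on $\mathbb R^V$. By diagonal dominance, this determinant is positive when all rates are below $1/2$.

Let $P_i=e_ie_i^\top L$, a projection of rank one. A **move** is a map $I-\theta P_i$ with $0\le\theta<1$. It is a layer. It is also the flow map $e^{-tP_i}$, where $\theta=1-e^{-t}$. Every flow map is a limit of products of moves, by step-function approximation of $\tau$ and the Lie product formula.

Fix a node $a$ such that $\mathcal G-a$ is connected. Given $x\ne0$, choose $b$ maximizing $|x_b-x_a|$. We *normalize* $x$, by a shift and a nonzero real factor, so that $x_a=0$ and $x_b=\|x\|_\infty=1$. Let $\psi_i$ be the probability that the chain started at $i$ hits $b$ before $a$. Then
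$$\psi_i\ge\alpha^n\ \ (i\ne a),\qquad (L\psi)_i=0\ \ (i\ne a,b),\qquad (L\psi)_b>0.\tag{5}$$

**From vectors to matrices.** Two general results reduce universality to steering a single vector.

**Lemma A.1.** *Consider a family of smooth curves $g(t)$ in $GL^+(W)$, defined on open intervals. Suppose the Lie algebra $\mathfrak g$ generated by all the $g(t)^{-1}g'(t)$ contains every $P_i$. Then the products of $d^2$ points on these curves contain a nonempty open set. In particular, so do the products of $d^2$ moves.*

*Proof.* For $X\in\mathfrak g$,
$$[P_i,X]+[P_i,[P_i,X]]=2P_iX-2P_iXP_i.$$
Since $P_iXP_i$ is a multiple of $P_i$, we get $P_iX\in\mathfrak g$. The product of the projections along a path from $i$ to $j$ is a nonzero multiple of $e_ie_j^\top L$. These maps span $\operatorname{End}(W)$, so $\mathfrak g=\operatorname{End}(W)$.

Suppose the $k$-fold products contain a $k$-dimensional submanifold $\mathcal M$, with $k<d^2$. This holds for $k=0$. The vector fields $m\mapsto g(t)^{-1}g'(t)m$ cannot all be everywhere tangent to $\mathcal M$, since their brackets would be tangent too. So for some curve, $(t,m)\mapsto g(t)m$ has rank $k+1$ at some point. Induction finishes the proof. ∎

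Let $\mathcal S\subset GL(W)$ contain $I$, and let $\mathcal S^N$ be its set of $N$-fold products. Call $x\ne0$ **removable** if there is a smooth curve $\Pi(\epsilon)$, $0\le\epsilon<\epsilon_0$, with
$$\Pi(\epsilon)\in\mathcal S\ \text{ for }\epsilon>0,\qquad \Pi(0)x=0,\qquad (\det\Pi)'(0)\ne0.$$
Jacobi's formula then gives
$$\ker\Pi(0)=\mathbb Rx,\qquad \Pi'(0)x\notin\operatorname{im}\Pi(0).\tag{6}$$

**Proposition A.2.** *Assume that*

1. *$\mathcal S^{N_0}$ contains a nonempty open set $O\subset GL^+(W)$;*
2. *for each $x\ne0$, some $g$ in the interior of $\mathcal S^T$ makes $gx$ removable.*

*Put $N=4d(T+1)+5N_0$. Then for each $M\in GL^+(W)$, we have $\lambda M\in\mathcal S^N$ for all sufficiently small $\lambda>0$.*

*Proof.* Let $K_r$ be the set of limits $\lim_{\lambda\downarrow0}g_\lambda/\lambda$ with $g_\lambda\in\mathcal S^r$. Both $\mathcal S^rK_{r'}$ and $K_rK_{r'}$ lie in $K_{r+r'}$. For the second inclusion, use the parameter $\sqrt\lambda$ in each factor.

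*Step 1: deleting all dimensions.* Set $R_0=I$. For $k=1,\dots,d$, choose $g_k\in\operatorname{int}\mathcal S^T$ sending a nonzero vector of $\operatorname{im}R_{k-1}$ to a removable vector. Let $\Pi_k(\epsilon)$ be the associated curve, and write $\Pi_k=\Pi_k(0)$ and $\Gamma_k=\Pi_k'(0)$. Define
$$R_k=\Pi_kg_kR_{k-1},\qquad Q_k=\Pi_dg_d\cdots\Pi_{k+1}g_{k+1},\qquad Q_d=I.$$
Then $R_k$ has rank $d-k$, so $Q_kR_k=R_d=0$. Also, $Q_k$ is a product of $d-k$ maps of corank one, so its rank is at least $k$. Hence
$$\operatorname{rank}Q_k=k,\qquad \ker Q_k=\operatorname{im}R_k\subset\operatorname{im}\Pi_k.$$

Choose a basis $u_1,\dots,u_d$ whose first $k$ vectors span $\ker R_k$, for each $k$. Then $g_kR_{k-1}u_k$ spans $\ker\Pi_k$. Put
$$f_k=Q_k\Gamma_kg_kR_{k-1}u_k.$$
If $f_k$ belonged to $\operatorname{im}Q_{k-1}=Q_k(\operatorname{im}\Pi_k)$, then $\Gamma_kg_kR_{k-1}u_k$ would lie in $\operatorname{im}\Pi_k+\ker Q_k=\operatorname{im}\Pi_k$. This contradicts (6). So $f_1,\dots,f_k$ is a basis of $\operatorname{im}Q_k$, for each $k$.

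*Step 2: perturbing the zero product.* Take $s_k>0$ and arbitrary $C_k\in\operatorname{End}(W)$. In the product $R_d=0$, replace each $\Pi_kg_k$ by $\Pi_k(\lambda s_k)\,g_k(I+\lambda C_k)$. For small $\lambda>0$, the result lies in $\mathcal S^{d(T+1)}$. Divided by $\lambda$, it tends to
$$\sum_ks_kQ_k\Gamma_kg_kR_{k-1}+\sum_kQ_{k-1}C_kR_{k-1}.$$

Write this limit as a matrix from the basis $(u_k)$ to the basis $(f_k)$. The $k$-th term of the first sum is supported on entries $(i,j)$ with $i\le k\le j$, and its $(k,k)$ entry is $s_k$. The $k$-th term of the second sum is an arbitrary matrix supported on $i<k\le j$. We therefore obtain every upper triangular matrix with positive diagonal.

Let $B$ be the group of these matrices in the basis $(u_k)$, and define $c$ by $cu_k=f_k$. We have shown that $cB\subset K_{d(T+1)}$.

*Step 3: all positive determinants.* By Gaussian elimination, a dense set of matrices has the form $b_1wb_2$, with $b_1,b_2\in B$ and $w$ antidiagonal with entries $\pm1$. Choose $o\in O$ so that $oc$ has this form. Then $b_1wB\subset K_{N_1}$, where $N_1=d(T+1)+N_0$.

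Conjugation by $w$ exchanges $B$ with its transpose $B^-$, and $w^4=I$. Thus
$$K_{4N_1}\supset(b_1wB)^4=b_1B^-BB^-B.$$
Every real matrix of determinant one is a product of four unitriangular matrices, in the order lower, upper, lower, upper (Strang, 1997). Since $B$ contains the positive scalars, $K_{4N_1}\supset GL^+(W)$.

*Step 4: exactness.* Choose $g_\lambda\in\mathcal S^{4N_1}$ with $g_\lambda/\lambda\to Mo^{-1}$. Then $\lambda g_\lambda^{-1}M\to o$. For small $\lambda$, it follows that $\lambda M\in g_\lambda O\subset\mathcal S^N$. ∎

**Remark A.3.** Suppose $\mathcal S$ consists of the invertible layers of some family. Suppose also that the family contains each $\Pi_k$ and a layer of negative determinant. With that layer, every invertible map is realized in depth $N+1$. Every singular map has the form $M_1R_kM_2$ with $M_1,M_2$ invertible. So the family realizes every linear map, in depth $O(N)$.

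### A.1 Proof of Theorem 3.1

Let $\mathcal S$ be the set of invertible layers. Lemma A.1 supplies $O$, with $N_0=d^2$. Let $\mathcal Z\subset W$ be the open set of vectors having a representative $z$ with
$$z_i(Az)_i<0\qquad\text{for all }i.$$
This set is invariant under multiplication by nonzero real numbers.

*Removable vectors are dense in $\mathcal Z$.* For such a $z$, let $\Delta$ be the diagonal matrix with entries $\Delta_i=-(Az)_i/z_i>0$. The layer with rates $\tau_i=1/(1+\Delta_i)\in(0,1)$ equals $\operatorname{diag}(\tau)(\Delta+A)$, and it annihilates $z$.

Replace $\Delta_a$ by $\Delta_a+\epsilon$. The determinant becomes $\epsilon\,\mu(z)\prod_i\tau_i(\epsilon)$, where $\mu(z)$ is the principal minor of $\Delta+A$ that omits $a$. The function $\mu$ is rational in $z$. It is not identically zero, because at $z=\mathbf 1$ it equals $\det(A_{V\setminus a}-I)\ne0$. So a generic $z$ is removable. A small negative $\epsilon$ reverses the sign of the determinant, so a layer of negative determinant exists.

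*Every $x\ne0$ can be steered into $\mathcal Z$.* Normalize $x$, and put
$$\ell=n\log(1/\alpha),\qquad \eta=\alpha^n/2,\qquad \kappa=\alpha^{2n+1}/2.$$
Unspecified rates below are zero.

First, use rate one on $U=V\setminus\{a,b\}$. The difference $x-\psi$ is supported on $U$ and evolves by $A_U$. By (4) and (5), after $O(H\ell)$ layers we have $x_i\ge\eta$ for all $i\ne a$.

Second, iterate $x_i\mapsto\max\{\eta,(Ax)_i\}$ for all $i\ne a$. The new value lies between $x_i$ and $(Ax)_i$, so some choice of rates performs this update. On $V\setminus a$, the excess $\xi=x-\eta\mathbf 1$ satisfies
$$0\le\xi^{\rm new}\le A_{V\setminus a}\,\xi.$$
After $O(H\ell)$ more layers, $\|(\mathbf 1-x/\eta)-e_a\|_\infty<\kappa$.

Third, we spread $e_a$ over a maximal independent set. Let $f\ge0$ have a nonempty independent support $S$ that is not maximal. There is a node $k$ at distance two from $S$. Let $j$ be a neighbor of $k$ adjacent to $S$, and let $J$ be the set of neighbors of $j$ in $S$. Apply two layers.

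- Rate one on $J\cup\{j\}$ changes the support to the independent set $(S\setminus J)\cup\{j\}$.
- Rate one on $J\cup\{j,k\}$ then changes it to the independent set $S\cup\{k\}$.

After each layer, the least positive entry is at least $\alpha$ times its previous value. So at most $2n$ layers send $e_a$ to a vector $f$ whose support $S$ is a maximal independent set, with $f\ge\alpha^{2n}$ on $S$.

Put $z=f-\kappa\mathbf 1$. On $S$ we have $z_i\ge\kappa$ and $(Az)_i=-\kappa$. Off $S$ we have $z_i=-\kappa$ and $(Az)_i\ge\kappa$. Layers do not expand the sup norm. So the same layers send $\mathbf 1-x/\eta$, and hence $x$, into $\mathcal Z$.

*Conclusion.* Since $\mathcal Z$ is open, we can perturb the rates to make all these layers invertible. Given $x\ne0$, fix $o\in O$ and let $g$ be the resulting product for the input $ox$. The open set $gOx$ meets $\mathcal Z$, so it contains a removable vector.

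The set $gO$ is open, so assumption 2 of Proposition A.2 holds with $T=O(H\ell+n^2)$. Some node has mean return time at least $n$, which gives $H\ge n-1$. Proposition A.2 and Remark A.3 now give depth $O(nH\ell)$. For mean aggregation, $\alpha\ge1/n$ and $H\le n^3$. ∎

### A.2 Proof of Proposition 3.2

(a) The scalar multiples of products of $N$ layers form the image of a polynomial map in $nN+1$ variables. Surjectivity requires $nN+1\ge(n-1)^2$.

(b) Let $L\varphi=\gamma\varphi$ with $\max\varphi-\min\varphi=1$. Then $\|\varphi\|_\infty\le1$, since $\varphi$ takes both signs. Let $P$ be the product, let $\tau^t$ be the rates of layer $t$, and put $s=\sum_t\max_i\tau_i^t\le N$. The layers are stochastic, so telescoping gives
$$\|P\varphi-\varphi\|_\infty\le\sum_t\|\operatorname{diag}(\tau^t)L\varphi\|_\infty\le\gamma s.$$
The vector $P\varphi-\varphi$ has oscillation $1+\lambda$. Hence $s\ge1/(2\gamma)$.

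Row $i$ of a layer has squared Euclidean norm at most $(1-\tau_i)^2+\tau_i^2/2\le e^{-\tau_i/2}$. Hadamard's inequality gives $\lambda^{n-1}=|\det P|\le e^{-s/4}$.

For the barbell, join two cliques of size $\lfloor n/3\rfloor$ by a path through the other nodes. Take the test function equal to $\pm1$ on the cliques and linear on the path. Its edge energy is $O(1/n)$ and its degree-weighted variance is $\Omega(n^2)$. So $\gamma=O(n^{-3})$. ∎

### A.3 Proof of Theorem 3.3

A *pattern* is an element of $\{\pm\}^V$. A *copy* gives one node the sign of one of its neighbors. The reverse of a nontrivial copy flips a node that has a neighbor of its own sign.

**Lemma A.4.** *Suppose $\mathcal G$ is a triangle or has a node of degree at least three. Then copies lead from any nonconstant pattern to any nonconstant pattern that has a monochromatic edge.*

*Proof.* On a triangle, copies connect the six nonconstant patterns in both directions around a hexagon.

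Otherwise, let a node $c$ have distinct neighbors $c_1,c_2,c_3$. Take a spanning tree containing all edges at $c$, and let $T_k$ be the branch at $c$ containing $c_k$. Call a pattern *mixed* if $c_1,c_2,c_3$ do not all agree.

*Every nonconstant pattern leads to a mixed one.* If the three nodes agree, copy the other sign along a shortest path to $\{c_1,c_2,c_3\}$.

*Every mixed pattern leads to every mixed pattern $\sigma$.* Whenever $c_j$ and $c_k$ differ, we can repaint $V\setminus(T_j\cup T_k)$ arbitrarily without changing $T_j\cup T_k$. To do so, treat its nodes in decreasing tree distance from $c$. For each node, copy the desired sign from $c_j$ or $c_k$ to $c$, and then along the tree.

Such repainting connects all six mixed triples. Number the nodes so that $\sigma(c_1)=+$ and $\sigma(c_2)=-$, and arrange the triple $(+,-,-)$. Then proceed as follows.

1. Using $c_1,c_3$, paint $T_2$ according to $\sigma$.
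2. Using $c_1,c_2$, set $c_3$ to $+$.
3. Using $c_2,c_3$, paint $T_1$ according to $\sigma$.
4. Using $c_1,c_2$, paint the rest according to $\sigma$.

*Every pattern with a monochromatic edge comes from a mixed one.* We use reverse copies. If an edge $ij$ is monochromatic and an edge $jk$ is not, flipping $j$ makes $jk$ monochromatic. By connectivity, we can thus make $cc_1$ monochromatic. If the pattern is then not mixed, flip $c_1$. ∎

**Lemma A.5.** *Let $U\subsetneq V$, and let $u$ vanish outside $U$. If $Lu\ge0$ and $Ly>0$ on $U$, then $y+u\leadsto y$. The same holds with both inequalities reversed.*

*Proof.* We have $u\ge0$, because $(I-A_U)^{-1}\ge0$. The path $x(t)=y+(1-t)u$, $0\le t\le1$, solves the equation in (2) with rates $u_i/(Lx(t))_i$ on $U$ and zero elsewhere. These rates are nonnegative and bounded. Slowing time puts them in $[0,1]$. The reversed case follows by linearity. ∎

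**Proof of (b).** The *pattern of a vector* $y$ is the pattern of signs of $Ly$, defined when $Ly$ has no zero entry.

*Forward from $x$.* Rescaling $x$ and $y$ together, we may assume $x$ is normalized. The flow with rate one on $V\setminus\{a,b\}$ drives $x$ toward $\psi$.

A move at $i$ with $\theta=1/2$ halves $(Lx)_i$ and adds $A_{ji}(Lx)_i/2$ to $(Lx)_j$ for each neighbor $j$. Apply such moves to $\psi$, in breadth-first order on $\mathcal G-a$ starting at $b$. By (5), the resulting Laplacian is positive on $V\setminus a$. This is an open condition. Hence $x\leadsto z$ for some $z$ with $Lz>0$ on $V\setminus a$, and therefore $(Lz)_a<0$.

*Removing zeros from $Ly$.* Suppose $(Ly)_i\ne0=(Ly)_j$ for an edge $ij$. Add a small multiple of $e_i$, with the sign of $(Ly)_i$. This makes the entry at $j$ nonzero and preserves all existing nonzero signs. By Lemma A.5, the new vector flows to the old one.

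Repeating this gives $y'\leadsto y$, where the pattern of $y'$ extends the nonzero signs of $Ly$. That pattern is nonconstant. It has a monochromatic edge, since otherwise $y$ would be alternating.

*Reversing a copy.* Suppose that in the pattern of $y'$, a node $j$ has a neighbor of its own sign, say $+$. Let $U$ be the set of positive nodes other than $j$. Let $u$ vanish outside $U$ and satisfy $Lu=1$ on $U$, so that $u>0$ on $U$.

Outside $U$ we have $Lu=-Au\le0$, with strict inequality at $j$. For large $s$, the pattern of $y'+su$ is therefore that of $y'$ with only $j$ flipped. By Lemma A.5, $y'+su\leadsto y'$.

*Joining the two parts.* By Lemma A.4, copies lead from the pattern of $z$ to that of $y'$. Reversing them one at a time gives $z'\leadsto y$, where $z'$ has the pattern of $z$. For large $\Lambda$, the vector $u=\Lambda z-z'$ satisfies $Lu>0$ on $V\setminus a$. Choose its representative with $u_a=0$. Lemma A.5 gives $\Lambda z\leadsto z'$, and so $x\leadsto y/\Lambda$.

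**Proof of (c).** Let $v$ be a proper two-coloring and put $\Sigma=\operatorname{diag}(v)$. Since $\Sigma L\Sigma=I+A$, the vector $\rho=\Sigma Lx$ satisfies
$$\dot\rho=-(I+A)\operatorname{diag}(\tau)\rho.$$
In reversed time, the coefficient matrix is nonnegative. So if $\rho\ge0$ at the end, then $\rho\ge0$ at the start.

**Proof of (a).** *Sufficiency.* A graph that is neither bipartite nor a cycle of length at least five is a triangle or has a node of degree at least three. It has no alternating vectors.

Let $\mathcal S$ be the semigroup of flow maps, and let $O$ be an open set of products of moves from Lemma A.1. The curve $\Pi(\epsilon)=I-(1-\epsilon)P_a$ has determinant $\epsilon$, so the nonzero multiples of $e_a$ are removable. For $x\ne0$ and $o\in O$, part (b) gives $g\in\mathcal S$ with $gox=\lambda e_a$. Since $go$ is interior to $\mathcal S$, Proposition A.2 applies.

To use only moves, note that $\lambda Mo^{-1}$ is a flow map for small $\lambda$. Approximate it by a product $g$ of moves, closely enough that $\lambda g^{-1}M\in O$. Then $\lambda M\in gO$ is a product of moves.

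*Necessity.* Since $d\ge2$, the group $GL^+(W)$ is transitive on nonzero vectors. It suffices to find $x,y\ne0$ such that $x$ flows to no positive multiple of $y$. On a bipartite graph, $Lv=2v$, so by (c) we can take $x=-v$ and $y=v$.

On a cycle, call $x$ *unimodal* if every set $\{i:x_i>c\}$ is an arc, possibly empty or full. This fails exactly when four nodes $i,j,k,l$, in cyclic order, satisfy $\min(x_i,x_k)>\max(x_j,x_l)$. So the unimodal vectors form a closed set.

A move can bring a node into $\{x>c\}$ only if a neighbor is in that set. It can take a node out only if a neighbor is outside. Hence moves preserve unimodality, and so do flow maps. Numbering the cycle consecutively, take $x=e_1$ and $y=e_1+e_3$. ∎

**The consequence for labelings.** Let $\sigma\in\{\pm1\}^V$ have a monochromatic edge $ij$. Let $u$ be supported on $\{i,j\}$, with $Lu=\sigma_i$ there. For small $\epsilon>0$, the vector $y=\sigma+\epsilon u$ has the signs of $\sigma$. Also, $Ly$ has the same strict sign at $i$ and $j$. So $y$ is nonconstant and not alternating, and (b) applies. Conversely, a vector that thresholds to a proper two-coloring is alternating, so (c) excludes it.

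### A.4 Proof of Theorem 3.4

**Proof of (a).** On a regular graph, the sum and the mean give the same gates after rescaling $h$. We therefore treat the mean. Let $\mathcal S$ be the set of invertible layers with gates (3). Keep $v$ and $\Sigma$ as above, and let $L_0$ be the Laplacian of mean aggregation.

For $h$ near $\beta v$, with $\beta>0$, we have $|h_i-h_j|=v_i(h_i-h_j)>0$ on every edge. So $q$ is smooth there, and
$$Dq(\beta v)=p(2\beta)^{p-1}\Sigma L_0.\tag{7}$$
The choices $h=\beta v$, $\beta\ge0$, give every uniform rate in $[0,1)$.

*An open set of products.* Each edge has one endpoint on each side, so $q$ takes values in the hyperplane
$$Y=\Big\{q:\sum_i\deg(i)\,v_iq_i=0\Big\}.$$
The derivative (7) has rank $n-1$, so the image of $q$ contains a relatively open subset of $Y$.

Put $X_q=\operatorname{diag}(q)L$. For small $t>0$, the pre-activation $t^{1/p}h$ gives a layer $g(t)=I-\operatorname{diag}(\tanh(tq))L$ in $GL^+(W)$, where $q=q(h)$. It satisfies
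$$g(t)^{-1}g'(t)=-X_q-tX_q^2+O(t^2).$$
So the Lie algebra $\mathfrak g$ of Lemma A.1 contains $X_q$ and $X_q^2$ for an open set of $q\in Y$. Both are polynomial in $q$, so this holds for all $q\in Y$.

Choose distinct nodes $i,k$ on the same side, and take $q=e_i/\deg(i)-e_k/\deg(k)$. Since $P_iP_k=P_kP_i=0$, the matrices $X_q$ and $X_q^2$ span the same space as $P_i$ and $P_k$. Thus $P_i\in\mathfrak g$. As $Y$ and $e_i$ span $\mathbb R^V$, every $P_j$ lies in $\mathfrak g$. Lemma A.1 now supplies $O$.

*A removable vector.* By Perron–Frobenius, $-1$ is a simple eigenvalue of $A$ on $W$, with eigenvector $v$. All other eigenvalues on $W$ have modulus less than one. So $\det(I-tL)$ has a simple zero at $t=1/2$. Hence the nonzero multiples of $v$ are removable, and some uniform layer has negative determinant.

*Steering.* Let $h_0=\beta v$ give the uniform rate $1/4$. Define the $W$-valued map
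$$F(h,z)=z-\operatorname{diag}(\tanh q(h))Lz.$$
Then $F(h_0,v)=v/2$. By (7), $\partial_hF(h_0,v)$ is a nonzero multiple of $L_0$. This maps onto $W$, since the range of $L_0$ is complementary to the constants. By the implicit function theorem, every $z$ near $v$ is sent exactly to $v/2$ by some layer with gates (3) and rates near $1/4$. That layer is invertible.

Given $x\ne0$, choose $o\in O$ so that $ox$ has a nonzero spectral component along $v$. Choose $t<1$ close to one, so that $I-tL$ is invertible and $v$ is its strictly dominant eigenvector on $W$. Iterating this layer brings $ox$ near $v$, up to a nonzero factor. One more layer makes it a nonzero multiple of $v$.

The same number of layers works for all nearby $x$, so compactness gives a uniform $T$. Proposition A.2 and Remark A.3 finish the proof.

**Proof of (b).** Take $h=se_i$ with $s\ge0$. Every node $j\ne i$ has a neighbor other than $i$, so $q_j(h)=0$. Also $q_i(h)=s^p$. Thus every move is available, both as a layer and as a flow. Apply Theorem 3.3(a).

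**Proof of (c).** Put $K=5\cdot2^p$ and $\delta=1/(108K)$. Split the nodes into the groups $\{1,2,3\}$ and $\{4,5,6\}$. Give weight $\delta$ to edges between groups, and weight $(1-3\delta)/2\ge1/3$ to edges within a group.

On a complete graph, $\max_j|h_j-h_i|$ lies between one half of the oscillation of $h$ and its full oscillation. For each of the three aggregators, this gives $q_i\le Kq_j$ for all $i,j$. By concavity of $\tanh$, every rate is at least $\bar\tau/K$, where $\bar\tau=\max_i\tau_i$.

Let $m=\min_{i\le3}x_i-\max_{i\ge4}x_i$, and let $s$ be the larger of the oscillations of $x$ within the two groups. We claim that any layer whose rates obey this ratio bound preserves the closed cone $\{s\le m\}$.

In this cone, the total oscillation is at most $3m$. Reassigning each node's cross-group weights to the node itself therefore changes each output by at most $9\delta\bar\tau m$. After the reassignment, each output is a convex combination within its own group. Any two nodes of a group both give weight at least $\bar\tau/(3K)$ to the third. The true outputs thus satisfy
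$$s^{\rm new}\le\Big(1-\frac{\bar\tau}{3K}+18\delta\bar\tau\Big)m=(1-18\delta\bar\tau)\,m\le m^{\rm new}.$$
This proves the claim.

A flow is a limit of layers whose rates are integrals of $\tau$ over short intervals. These rates obey the same ratio bound, so the flow also preserves the cone. The cone contains $x=(1,1,1,0,0,0)$ and no negative multiple of it. ∎
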